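# A Short Proof of the Corrected Oracle Theorem for Sparse Extreme Multi-label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Liu & Shen (2019) asserts that a nonconvex variant of SLEEC equals the oracle estimator and has error at most $(4\sigma\sqrt{\varpi}+2\sqrt{s^*})/(\mu\sqrt n)$. As printed, the theorem is false: the equality needs one more condition, and the bound fails for some values of the noise. We give a short, elementary proof of the corrected theorem. The error bound keeps its original hypotheses and constants, and holds outside an event of probability at most $1/n$. Its proof bypasses the oracle property. The equality is proved under a condition that is also necessary. Both parts follow from one inequality for the gradient of the ridge loss, and counterexamples show that both corrections are needed.

## 1. Introduction

In extreme multi-label learning, each instance must be assigned a few labels from a very large collection. SLEEC (Bhatia et al., 2015) embeds the label vectors in a low-dimensional space and fits a regularized regression to the embeddings. Liu & Shen (2019) equip this regression with a ridge term and a nonconvex penalty, such as SCAD (Fan & Li, 2001) or MCP (Zhang, 2010). Their Theorem 1 states an oracle property and a convergence rate.

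Their analysis is close to that of Gu et al. (2014) for sparse PCA. It proves a curvature lemma for a modified loss, bounds the error of the oracle estimator, identifies the two estimators through variational inequalities, and transfers the bound. The identification step is invalid, so the published argument establishes neither conclusion.

Related results do not fill the gap. Huang et al. (2016) prove an oracle property for MCP with a ridge term, Fan et al. (2014) and Loh & Wainwright (2017) treat general nonconvex penalties, and Loh & Wainwright (2015) bound the error of every stationary point. All of them need the regularization parameter $\lambda$ to be large enough to dominate the noise. The theorem of Liu and Shen places no lower bound on $\lambda$.

Our observation is that its hypotheses contain an *upper* bound on $\lambda$, and that this alone yields the rate. The penalty is too weak to pull the estimator far, whether or not the support is recovered. The rate then takes a few lines, with no modified loss, dual certificate or union bound. For the oracle property we use the standard first-order optimality argument, which we do not claim as new. Because the printed theorem is false, what we prove is a corrected statement.

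The paper proceeds as follows. §2 fixes notation, and §3 recalls the estimator and the published claim. §4 contains the proofs. §5 shows that the corrections are unavoidable, and §6 concludes.

## 2. Preliminaries

Let $X\in\mathbb R^{d\times n}$ be a fixed input matrix and let $Z\in\mathbb R^{\varpi\times n}$ collect the label embeddings. The model is
$$Z=V^*X+W,$$
where $V^*\in\mathbb R^{\varpi\times d}$ is unknown and $W$ has independent $N(0,\sigma^2)$ entries, $\sigma>0$. Write $S^*=\operatorname{supp}(V^*)$ and $s^*=|S^*|$. We use the trace inner product and its norm $\|\cdot\|_F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

For $\mu>0$, the ridge loss and its gradient are
$$\mathcal L(V)=\|Z-VX\|_F^2+\tfrac\mu2\|V\|_F^2,\qquad \nabla\mathcal L(V)=2(VX-Z)X^T+\mu V.$$
For all matrices $A,B\in\mathbb R^{\varpi\times d}$,
$$\mu\|A-B\|_F^2\le\langle\nabla\mathcal L(A)-\nabla\mathcal L(B),\,A-B\rangle,\tag{1}$$
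since the right side exceeds the left by $2\|(A-B)X\|_F^2$.

## 3. The Estimator

The estimator and its oracle counterpart are
$$\hat V\in\arg\min_V\Big\{\mathcal L(V)+\sum_{i,j}p_\lambda(V_{ij})\Big\},\qquad \hat V_O=\mathop{\arg\min}_{\operatorname{supp}(V)\subseteq S^*}\mathcal L(V).$$
Here $p_\lambda(t)=\lambda|t|+q_\lambda(t)$, with $\lambda>0$ and $q_\lambda$ differentiable. Throughout, we assume regularity conditions (i)–(iii) of Liu & Shen (2019), with constants $\nu>0$ and $\zeta\ge0$:

- **(C1)** $q_\lambda(0)=q_\lambda'(0)=0$.
- **(C2)** $p_\lambda'(t)=0$ whenever $|t|\ge\nu$.
- **(C3)** $q_\lambda'$ is monotone, and $q_\lambda'(t)-q_\lambda'(u)\ge-\zeta(t-u)$ whenever $t\ge u$.

SCAD and MCP with shape parameter $b$ have $\nu=b\lambda$, with $\zeta=1/(b-1)$ and $\zeta=1/b$ respectively.

Define the set of slopes $\partial p_\lambda(t)$ to be $\{p_\lambda'(t)\}$ for $t\ne0$ and $[-\lambda,\lambda]$ for $t=0$. Varying one entry of a minimizer in either direction gives
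$$-\nabla\mathcal L(\hat V)_{ij}\in\partial p_\lambda(\hat V_{ij})\quad\text{for all }(i,j),\tag{2}$$
$$\nabla\mathcal L(\hat V_O)_{ij}=0\quad\text{for }(i,j)\in S^*.\tag{3}$$

Theorem 1 of Liu & Shen (2019) makes the deterministic assumptions
$$\mu>\zeta,\qquad\|X\|_F\le1/n,\qquad\|V^*\|_\infty\le1/(\mu\sqrt n),\tag{D}$$
and the noise-dependent assumption
$$|(\hat V_O)_{ij}|\ge\nu\quad\text{for all }(i,j)\in S^*.\tag{H}$$
It claims that
$$\hat V=\hat V_O,\tag{A}$$
$$\|\hat V-V^*\|_F\le\frac{4\sigma\sqrt\varpi+2\sqrt{s^*}}{\mu\sqrt n}.\tag{B}$$

Two steps of the published proof fail. After its Eq. (15), the optimality of $\hat V_O$ is applied to all matrices, although it holds only among those supported on $S^*$. Its Eq. (12) uses $\|W\|_F\le\sigma\sqrt{n\varpi}$, an event whose probability tends to $1/2$ as $n\to\infty$.

## 4. Main Theory

This section proves the corrected theorem. Let
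$$\mathcal E=\big\{\|WX^T\|_F\le\sigma\sqrt{\varpi/n}\big\}.$$

**Theorem 1.** *Assume (D). Then $\mathbb P(\mathcal E)\ge1-1/n$. For every realization of the noise that satisfies (H):*

*(i) $\hat V=\hat V_O$ if and only if $\|\nabla\mathcal L(\hat V_O)\|_\infty\le\lambda$.*

*(ii) Whether or not $\hat V=\hat V_O$,*
$$\|\hat V-V^*\|_F\le2\|V^*\|_F+\frac4\mu\|WX^T\|_F.$$
*In particular, (B) holds on $\mathcal E$.*

**Remark.** Part (i) is an equivalence, so it establishes (A) in every case covered by the hypotheses in which (A) is true. Part (ii) adds no assumption on $X$, $V^*$, $\lambda$ or the penalty. Under (D), the event $\mathcal E$ contains the event $\{\|W\|_F\le\sigma\sqrt{n\varpi}\}$ that the original argument uses tacitly.

The proof needs three elementary facts about the scalar penalty.

**Lemma 1.** *Let $g\in\partial p_\lambda(t)$ and $h\in\partial p_\lambda(u)$. Then*

*(a) $\lambda\le\zeta\nu$;*

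*(b) $|g|\le\lambda$ and $gt\ge0$;*

*(c) $(g-h)(t-u)\ge-\zeta(t-u)^2$.*

*Proof.* We have $q_\lambda'(0)=0$ by (C1), and $q_\lambda'(t)=-\lambda\operatorname{sgn}(t)$ for $|t|\ge\nu$ by (C2). Applying (C3) to the points $\nu$ and $0$ gives (a). By monotonicity, $q_\lambda'(t)$ always lies between $0$ and $-\lambda\operatorname{sgn}(t)$, which gives (b). The slopes of $\lambda|t|$ are nondecreasing, so (C3) gives (c). □

By (b), $p_\lambda\ge0$. The objective is therefore continuous and coercive, and $\hat V$ exists.

*Proof of Theorem 1.* We apply (1) to each pair among $\hat V$, $\hat V_O$ and $V^*$.

(i) By (3), (H) and (C2), $\hat V_O$ satisfies the stationarity condition (2) on $S^*$. Its other entries are zero, so it satisfies (2) everywhere exactly when $\|\nabla\mathcal L(\hat V_O)\|_\infty\le\lambda$. This proves necessity. Conversely, if both matrices satisfy (2), then (1) and Lemma 1(c) give
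$$\mu\|\hat V-\hat V_O\|_F^2\le\zeta\|\hat V-\hat V_O\|_F^2,$$
and $\mu>\zeta$ forces $\hat V=\hat V_O$.

(ii) Put $r=\|V^*\|_F+2\|WX^T\|_F/\mu$. The gradient $\nabla\mathcal L(V^*)=\mu V^*-2WX^T$ has norm at most $\mu r$. Hence (1) gives, for every $V$,
$$\|V-V^*\|_F^2\le r\|V-V^*\|_F+\tfrac1\mu\langle\nabla\mathcal L(V),V-V^*\rangle.\tag{4}$$
At $V=\hat V_O$, the last term vanishes by (3). Thus $\|\hat V_O-V^*\|_F\le r$, and so $\|\hat V_O\|_F\le2r$.

At $V=\hat V$, the last term is at most $\frac\lambda\mu\|V^*\|_1$ by (2) and Lemma 1(b). By Lemma 1(a), (H) and the Cauchy–Schwarz inequality,
$$\frac\lambda\mu\|V^*\|_1\le\nu\|V^*\|_1\le\sum_{i,j}|(\hat V_O)_{ij}|\,|V^*_{ij}|\le\|\hat V_O\|_F\|V^*\|_F\le2r^2.$$
So $e=\|\hat V-V^*\|_F$ satisfies $e^2\le re+2r^2$, that is, $(e-2r)(e+r)\le0$. Hence $e\le2r$, as claimed. Since $\|V^*\|_F\le\sqrt{s^*}/(\mu\sqrt n)$, this gives (B) on $\mathcal E$.

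Finally, $\mathbb E\|WX^T\|_F^2=\sigma^2\varpi\|X\|_F^2\le\sigma^2\varpi/n^2$, so Markov's inequality gives $\mathbb P(\mathcal E^c)\le1/n$. □

This completes the proof of the main theorem. We add two supplements. The first replaces the condition in part (i) with a deterministic condition on $\lambda$. Let $\beta$ be the value of $\|\nabla\mathcal L(\hat V_O)\|_\infty$ in the noiseless problem $W=0$.

**Corollary 1.** *Assume (D) and $\lambda\ge\beta+\frac{2\sigma}n\sqrt{2\ln(2\varpi dn)}$. Outside an event of probability at most $2/n$, (H) implies both (A) and (B).*

*Proof.* Fix $i$, let $z$ and $v$ be the $i$th rows of $Z$ and $\hat V_O$, and put $\rho=z-vX$. Form $\tilde X$ from $X$ by zeroing each row $j$ with $(i,j)\notin S^*$. By (3), $\mu v=2\rho\tilde X^T$. Therefore $\rho=zM$, where
$$M=\big(I+\tfrac2\mu\tilde X^T\tilde X\big)^{-1}$$
is deterministic and has operator norm at most $1$.

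For $(i,j)\notin S^*$, it follows that $\nabla\mathcal L(\hat V_O)_{ij}=-2(zMX^T)_j$ is Gaussian, with mean in $[-\beta,\beta]$ and standard deviation at most $2\sigma/n$. By the tail bound $\mathbb P(|N(0,1)|>t)\le2\exp(-t^2/2)$, its absolute value exceeds $\lambda$ with probability at most $1/(\varpi dn)$. A union bound, (3) and Theorem 1 finish the proof. □

**Remark.** If the rows of $X$ are nonzero and orthogonal, then $\beta=0$ and the noiseless oracle estimator has support exactly $S^*$. For SCAD or MCP, choosing first $\lambda$ and then $\sigma$ small meets the condition on $\lambda$ and makes (H) hold with probability close to one. The corollary is therefore not vacuous.

The second supplement is Theorem 2 of Liu & Shen (2019), which needs no correction. Let $s_1^*$ count the entries of $V^*$ of magnitude at least $\nu$, and put $s_2^*=s^*-s_1^*$.

**Theorem 2.** *If $\mu>\zeta$ and $\|\nabla\mathcal L(V^*)\|_\infty\le\lambda$, then*
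$$\|\hat V-V^*\|_F\le\frac{\lambda\sqrt{s_1^*+4s_2^*}}{\mu-\zeta}.$$

*Proof.* Let $G_{ij}=p_\lambda'(V^*_{ij})$ on $S^*$ and $G_{ij}=-\nabla\mathcal L(V^*)_{ij}$ elsewhere, so that $G_{ij}\in\partial p_\lambda(V^*_{ij})$ throughout. The matrix $R=\nabla\mathcal L(V^*)+G$ vanishes off $S^*$. By (C2) and Lemma 1(b), $|R_{ij}|\le\lambda$ at the $s_1^*$ large entries and $|R_{ij}|\le2\lambda$ at the other $s_2^*$. With $\Delta=\hat V-V^*$, (1), (2) and Lemma 1(c) give
$$\mu\|\Delta\|_F^2\le\langle\nabla\mathcal L(\hat V)+G,\Delta\rangle-\langle R,\Delta\rangle\le\zeta\|\Delta\|_F^2+\lambda\sqrt{s_1^*+4s_2^*}\,\|\Delta\|_F.$$
Rearranging proves the claim. □

**Remark.** The published bound is $\lambda(\sqrt{s_1^*}+3\sqrt{s_2^*})/(\mu-\zeta)$ for a particular choice of $\lambda$, and Theorem 2 implies it. The argument follows the pattern of Loh & Wainwright (2015).

## 5. Counterexamples

This section shows that neither (A) nor (B) follows from (D) and (H) alone. The first example uses the grouping effect (Zou & Hastie, 2005): a strictly convex penalty gives identical features identical coefficients.

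**Proposition 1.** *Fix any $n$, any $\sigma>0$, any penalty satisfying (C1)–(C3), and any $\mu>\zeta$. There are $X$ and $V^*$ satisfying (D) for which:*

*(a) (H) has positive probability, and (A) fails whenever (H) holds;*

*(b) with positive probability, (H) holds and (B) fails.*

*Proof.* Take $\varpi=1$, $d=2$ and $V^*=(1/(\mu\sqrt n),\,0)$. Let both rows of $X$ equal a vector $x$ with $\|x\|_2^2=1/(2n^2)$. Then (D) holds, $\xi=2Zx^T$ is a nondegenerate Gaussian variable, and
$$\nabla\mathcal L(V)_j=(V_1+V_2)/n^2+\mu V_j-\xi,\qquad j=1,2.$$
Hence $\hat V_O=(a,0)$ with $a=\xi/(\mu+n^{-2})$, and $\nabla\mathcal L(\hat V_O)=(0,-\mu a)$.

Condition (H) reads $|a|\ge\nu$ and has positive probability. When it holds, $\mu|a|>\zeta\nu\ge\lambda$, so (A) fails by Theorem 1(i).

For (b), stationarity (2) and Lemma 1(b) give $|\xi|\le\lambda+(\mu+2n^{-2})\|\hat V\|_F$. For all sufficiently large $|\xi|$, therefore, (H) holds and (B) fails. □

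**Remark.** The failure of (A) is not a rare event. The law of $a$ does not depend on the penalty, so for SCAD or MCP with $b$ fixed, the probability of (H) tends to one as $\lambda\to0$. The failure also occurs at $W=0$. Taking $n=\mu=1$ and MCP with $b=2$, $\lambda=1/4$ gives $\hat V_O=(1/2,\,0)$ and $\hat V=(3/10,\,3/10)$.

When $\sigma$ and $\mu$ are fixed and $n$ is large, no change of design or tuning helps.

**Proposition 2.** *For every $X$ with $\|X\|_F\le1/n$ and every estimator $\tilde V=\tilde V(Z)$, there is a $V^*$ whose only nonzero entry equals $1/(\mu\sqrt n)$ such that*
$$\mathbb P\big(\operatorname{supp}(\tilde V)=S^*\big)\le\frac1{\varpi d}+\frac1{2\sigma\mu n^{3/2}}.$$

*Proof.* The $\varpi d$ events $\{\operatorname{supp}(\tilde V)=\{(i,j)\}\}$ are disjoint, so one of them has probability at most $1/(\varpi d)$ when $Z=W$. Place the nonzero entry of $V^*$ at that position. With $\Phi$ the standard normal distribution function, the total variation distance between the laws of $W$ and $V^*X+W$ is
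$$2\Phi\Big(\frac{\|V^*X\|_F}{2\sigma}\Big)-1\le\frac{\|V^*X\|_F}{2\sigma}\le\frac1{2\sigma\mu n^{3/2}}.$$
Adding the two bounds proves the claim. □

Together, (H) and (A) imply $\operatorname{supp}(\hat V)=S^*$. If $\varpi d\ge2$, they therefore cannot both hold with probability tending to one uniformly over (D) in this regime. This is why a proof of (B) under the original hypotheses must avoid (A).

## 6. Conclusion

The main theorem of Liu & Shen (2019) needs two corrections. With them, it follows by applying one gradient inequality to three pairs of matrices. The oracle property holds exactly when the gradient at the oracle estimator is bounded entrywise by $\lambda$. The convergence rate does not depend on that property, and holds with the published hypotheses and constants outside an event of probability at most $1/n$.
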